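# THE STORAGE REQUIRED FOR UNSUPERVISED LEARNING THAT IS BAYESIAN ON THE AVERAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agrawala's probabilistic teacher was meant to replace the Bayesian posterior of a mixture problem by a random posterior that is cheap to store and has the correct expectation. We determine the cost of this property in his two Gaussian examples. Each has two classes with known probabilities. One class has either an unknown mean, with a normal prior, or an unknown precision, with a gamma prior and equal class means.

A sample of size $n$ from the model is to be replaced by a random summary from which learning can continue, exactly on the average, whatever observations follow. The least entropy of such a summary is asymptotic to $(\ln n)^3/6\pi^2$ nats for the mean and $(\ln n)^4/48\pi^2$ nats for the precision. The constants do not depend on the class probabilities, the prior parameters or the true value. A recursive scheme attains the same orders of expected storage. Allowing a fixed total variation error below $1/2$ does not lower these orders. If both means are unknown, with independent centred normal priors of equal variance, an exact summary must determine the whole unordered sample.

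# CHAPTER I. INTRODUCTION

When the class of every observation is known, a Gaussian learning problem can be solved with a few stored numbers. When the classes are hidden, no sufficient statistic of fixed dimension is generally available. Agrawala [1] measured learning schemes by their storage and proposed to overcome this difficulty by randomization. His teacher draws a label for each observation and then treats it as correct. The intended property, Eqs. (2.8)–(2.9) of [1], is that the expectation of the resulting posterior is the Bayesian posterior.

The teacher does not have this property. The first label is drawn before the second observation is seen, whereas the identity requires its distribution given both. The importance weights of sequential imputation [2] correct this discrepancy.

The aim still makes sense without labels. We ask how much any randomized learner must store if its posterior is to be Bayesian on the average.

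## I.1. Problem Formulation

Let $\varphi$ be the standard normal density and fix $0<p<1$. After rescaling, the two examples computed in [1] are as follows.

**Problem C-1.** The density of an observation is $f_x(z)=(1-p)\varphi(z)+p\varphi(z-x)$. The mean $x$ has a normal prior.

**Problem C-2.** The density is $f_x(z)=(1-p)\varphi(z)+p\sqrt x\,\varphi(\sqrt x\,z)$, for $z\ne0$. The precision $x$ has a gamma prior.

Write $\mathbf z=(z_1,\dots,z_n)$ for the past observations and $\mathbf y$ for any finite continuation. The Bayesian posterior is $\mu(\cdot\mid\mathbf z,\mathbf y)$.

A *summary* is a randomized function $S$ of $\mathbf z$, together with a rule giving a probability distribution $\hat\mu(\cdot\mid S,\mathbf y)$ for every continuation. It has *error* $\delta$ if, for all $\mathbf z$ and $\mathbf y$,

$$\sup_A\big|E[\hat\mu(A\mid S,\mathbf y)\mid\mathbf z]-\mu(A\mid\mathbf z,\mathbf y)\big|\le\delta. \tag{1.1}$$

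It is *exact* if $\delta=0$. A draw from $\hat\mu$ is then an exact posterior draw.

A *recursive scheme* keeps a binary string as its state. It updates the state from each new observation, possibly at random, and reports a distribution determined by the state. Its error is defined as in (1.1), over all times and all data. Its state at time $n$ is therefore a summary with the same error. We count only the storage retained between observations.

Entropy $H$, mutual information $I$ and expected storage are computed with $z_1,z_2,\dots$ independent from $f_{x_0}$, for a fixed $x_0$. Logarithms are natural.

## I.2. The Storage Requirement

Put

$$R_n=\frac{(\ln n)^3}{6\pi^2}\ \text{ for C-1},\qquad R_n=\frac{(\ln n)^4}{48\pi^2}\ \text{ for C-2}.$$

**Theorem 1.** In either problem, fix $p$, the prior and $x_0$.

(a) For every $\epsilon>0$ there are exact summaries, constructed without knowledge of $x_0$, with $H(S)\le(1+\epsilon)R_n$ for large $n$.

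(b) Summaries with errors $\delta_n\to0$ satisfy $I(S;\mathbf z)\ge(1-o(1))R_n$. Summaries with a fixed error $\delta<1/2$ satisfy $\liminf I(S;\mathbf z)/R_n>0$.

In particular, the least entropy of an exact summary is asymptotic to $R_n$.

**Theorem 2.** In either problem and for every $0<\alpha<1$, there is an exact recursive scheme whose expected storage at time $n$ is $O(R_n)$ bits. Its reported density always lies between $1-\alpha$ and $1+\alpha$ times the Bayesian density. No recursive scheme with error $\delta<1/2$ has a smaller order of expected storage.

Thus no fixed number of words of $O(\ln n)$ bits can achieve the aim of [1]. The number of such words needed has order $(\ln n)^2$ in the first example and $(\ln n)^3$ in the second.

**Theorem 3.** Let $f_x(z)=p\varphi(z-x_1)+(1-p)\varphi(z-x_2)$, with independent $N(0,P)$ priors on both means. Every exact summary determines the unordered sample almost surely.

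## I.3. Relation to Earlier Work

Hayashi and Tan [3] showed that $(d/2)\ln n$ nats are asymptotically necessary and sufficient for an approximate sufficient statistic in a regular $d$-parameter family. Their criterion is to reproduce the distribution of the present sample. Condition (1.1) also covers later observations, which can move the posterior to any part of the parameter space.

The closest constructions are the polynomial approximate sufficient statistics of Huggins, Adams and Broderick [4], and coresets for Gaussian mixtures [5]. Both give approximations to the likelihood. Dexter, Drineas and Khanna [6] give worst-case storage lower bounds for relative approximation of the logistic loss. Jayaram, Woodruff and Zhou [7] study exact sampling of the items in a stream.

The entropy of bounded classes of analytic functions is classical [8]. Here the function is a random likelihood on an unbounded parameter space, and its singularities approach the real axis. We know of no earlier determination of either the orders or the constants in Theorem 1.

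### References for Chapter I

1. A. K. Agrawala, *Learning with a Probabilistic Teacher*, Tech. Rep. 611, Harvard University, 1970.
2. A. Kong, J. S. Liu and W. H. Wong, "Sequential imputations and Bayesian missing data problems," *J. Amer. Statist. Assoc.* 89, 1994.
3. M. Hayashi and V. Y. F. Tan, "Minimum rates of approximate sufficient statistics," arXiv:1612.02542.
4. J. H. Huggins, R. P. Adams and T. Broderick, "PASS-GLM," arXiv:1709.09216.
5. M. Lucic, M. Faulkner, A. Krause and D. Feldman, "Training Gaussian mixture models at scale via coresets," arXiv:1703.08110.
6. G. Dexter, P. Drineas and R. Khanna, "The space complexity of approximating logistic loss," arXiv:2412.02639.
7. R. Jayaram, D. P. Woodruff and S. Zhou, "Truly perfect samplers for data streams and sliding windows," arXiv:2108.12017.
8. A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk* 14, 1959.

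# CHAPTER II. LEARNING EXACTLY ON THE AVERAGE

In this chapter we construct the summaries and the recursive scheme. The symbols $C$ and $c_1$ denote positive constants that may change from line to line.

## II.1. A Common Form for the Two Problems

Put $L=\ln n$ and $\gamma=\ln(p/(1-p))$. We use a coordinate $t$ for the observation and $u$ for the parameter.

| | $t$ | $u$ | $w(t,u)$ | $V(t)$ | $X$ | $\nu$ |
|---|---|---|---|---|---|---|
| C-1 | $2z$ | $x$ | $\gamma+u(t-u)/2$ | $t^2/8$ | $\sqrt{8L}$ | $2$ |
| C-2 | $-\ln z^2$ | $\ln x$ | $\gamma+u/2-(e^u-1)e^{-t}/2$ | $t/2$ | $2L$ | $1$ |

In both problems $f_x(z)=(1-p)\varphi(z)e^{g(t,u)}$, where $g=\ln(1+e^w)$. The past therefore enters the posterior through the factor $e^{\Lambda}$, with

$$\Lambda(u)=\sum_{i\le n}g(t_i,u).$$

For fixed data, $\Lambda$ is nonnegative and continuous, and tends to zero as $|u|\to\infty$.

The density $q$ of $t$ satisfies

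$$\ln q(t)=-V(t)+o(L)\quad\text{uniformly for }0\le t\le3X. \tag{2.1}$$

In C-1 this also holds for $-3X\le t\le0$, and $\nu$ counts these tails. We have $V(X)=L$, and integration gives

$$R_n=\frac{\nu}{16\pi^2}\int_0^Xt\,(L-V(t))^2\,dt\asymp X^2L^2. \tag{2.2}$$

Formula (2.2) has a heuristic explanation. Near $t$ the sample fluctuates with amplitude about $e^{(L-V(t))/2}$. The singularities of $g$ lie at distance about $2\pi/t$ from the real axis, so the likelihood damps frequency $\omega$ by $e^{-2\pi|\omega|/t}$. Integrating the positive part of the logarithm of the product against $dt\,d\omega/2\pi$ gives (2.2).

## II.2. Removing the Bias

We use randomized telescoping, as in Rhee and Glynn [9]. Such estimators can be negative in general [10]. A uniform approximation to $\Lambda$ prevents this.

**Lemma 1.** Let $0<\alpha<1$ and $\varepsilon_j=\alpha^24^{-j}/12$. Suppose that $\sup_u|\Lambda^{(j)}-\Lambda|\le\varepsilon_j$ for $j\ge0$. Let $\mu_j$ be the posterior density obtained by using $\Lambda^{(j)}$ for $\Lambda$. Draw $J$ with $\Pr(J=0)=1-\alpha$ and $\Pr(J=j)=\alpha2^{-j}$ for $j\ge1$. Set

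$$\hat\mu=\mu_0+\mathbf 1_{\{J\ge1\}}\,\alpha^{-1}2^J(\mu_J-\mu_{J-1}).$$

For every continuation, $\hat\mu$ is a probability density, $|\hat\mu/\mu-1|\le\alpha$, and $E\hat\mu=\mu$.

*Proof.* We have $|\mu_j/\mu-1|\le e^{2\varepsilon_j}-1\le3\varepsilon_j$. Hence

$$|\hat\mu/\mu-1|\le3\varepsilon_0+\mathbf 1_{\{J\ge1\}}15\alpha^{-1}2^J\varepsilon_J\le\alpha.$$

The integral of $\hat\mu$ is one, and its expectation telescopes to $\lim\mu_j=\mu$. ∎

## II.3. An Expansion of the Likelihood

Fix $0<\beta<1/2$, and put

$$\theta=\arcsin(1/\cosh\beta),\qquad \kappa=4\pi\theta(1-\beta)/\beta.$$

Let $T_k$ be the Chebyshev polynomials. The next lemma is proved in Appendix A.

**Lemma 2.** There are a partition into cells $I_1,I_2,\dots$ and functions $s_m:I_m\to[-1,1]$, independent of $n$ and $x_0$, such that for $t\in I_m$

$$g(t,u)=\sum_{k\ge0}c_{mk}(u)T_k(s_m(t)),\qquad \sup_u|c_{mk}(u)|\le Cme^{-\beta k}. \tag{2.3}$$

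The cell probabilities $P_m$ satisfy

$$\sum_{i\ge m}P_i\le Ce^{-c_1V(\sqrt m)},\qquad \sum_m(\ln_+nP_m)^2\le(1+o(1))\frac{16\pi^2R_n}{\kappa}. \tag{2.4}$$

Thus $\Lambda=\sum_{m,k}c_{mk}Y_{mk}$, where $Y_{mk}=\sum_{i:t_i\in I_m}T_k(s_m(t_i))$.

## II.4. The Size of the Summary

We prove Theorem 1(a). For $0<\varepsilon\le1$ put $A=1+\ln(1/\varepsilon)$ and

$$\Delta_{mk}=\frac{\varepsilon e^{\beta k}}{C_0m^3(1+k)^2}.$$

Let $Q_{mk}$ be the integer nearest to $Y_{mk}/\Delta_{mk}$. If $C_0$ is large, (2.3) shows that $\sum c_{mk}\Delta_{mk}Q_{mk}$ is uniformly within $\varepsilon$ of $\Lambda$, for all data.

Since $|Y_{mk}|\le n$, we have $Q_{mk}=0$ unless $k\le C(L+A+\ln m)$. The same quantity bounds $\ln(1+|Q_{mk}|)$. An empty cell gives only zeros.

Let $h$ be the binary entropy and $\pi_m\le nP_m$ the probability that cell $m$ is occupied. The entropy contributed by that cell is at most

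$$h(\pi_m)+C\pi_m(L+A+\ln m)^2.$$

By (2.4), the sum over $m>C_1X^2$ is $O(A^2)$ if $C_1$ is large.

Now let $m\le C_1X^2$. An integer variable at mean distance at most $v$ from a fixed integer has entropy at most $\ln(1+v)+C$. Since $\operatorname{Var}Y_{mk}\le nP_m$, each $Q_{mk}$ that can be nonzero satisfies

$$H(Q_{mk})\le\big(\tfrac12\ln nP_m-\beta k\big)_++C(A+\ln L).$$

The sum over $k$ is at most $(\ln_+nP_m)^2/8\beta+CA^2L\ln L$. Summing over $m$ and using (2.4), we obtain, uniformly in $\varepsilon$,

$$H(Q)\le\frac{\pi R_n}{2\theta(1-\beta)}+A^2\,o(R_n). \tag{2.5}$$

Let $Q^{(j)}$ be the array for $\varepsilon=\varepsilon_j$. The summary consists of $J$ and $Q^{(0)}$, together with $Q^{(J-1)}$ and $Q^{(J)}$ when $J\ge1$. It is exact by Lemma 1. By (2.5),

$$H(S)\le\frac{(1+2\alpha)\pi}{2\theta(1-\beta)}R_n+o(R_n).$$

The coefficient tends to one as $\alpha,\beta\to0$. ∎

## II.5. The Recursive Implementation

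We prove the upper bound in Theorem 2. Take $\beta=1/4$ and draw $J$ before the first observation. Keep the time, $J$, and an array of registers for each of the at most three levels $j$ used in Lemma 1.

Suppose observation $i$ falls in cell $m$. Put

$$K=\lceil C(\ln(1+i)+\ln m+j)\rceil,$$

where $C$ may depend on $\alpha$. For each $k\le K$, round $T_k(s_m(t_i))$ to $K$ binary places and add it exactly to register $(m,k)$ of level $j$.

By (2.3), for large $C$ the error from this observation is at most $\varepsilon_j/2i^2$, uniformly in $u$. These errors sum to less than $\varepsilon_j$. Lemma 1 therefore applies at every time.

If $m_n$ is the largest index of an occupied cell, the state takes $O(m_n(L+\ln m_n+J)^2)$ bits. By (2.4) and a union bound, every moment of $m_n/X^2$ is bounded in $n$. The expected storage is $O(X^2L^2)=O(R_n)$. ∎

## Appendix A - Proof of Lemma 2

We use the arcsine change of variable of Kosloff and Tal-Ezer [11]. Suppose $F$ is analytic, with $|F|\le B$, in the rectangle

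$$|\operatorname{Re}\xi|<\pi/2,\qquad|\operatorname{Im}\xi|<\beta. \tag{A-1}$$

Let $\mathcal E$ be the open ellipse with semi-axes $\cosh\beta$ and $\sinh\beta$. The sine maps the rectangle conformally onto $\mathcal E$ with the real points of modulus at least one removed. This region contains $\mathcal E/\cosh\beta$. Hence $F(\arcsin(s/\cosh\beta))$ is analytic and bounded by $B$ in $\mathcal E$.

Bernstein's bound [12, Theorem 8.1] says that the Chebyshev coefficients of such a function are at most $2Be^{-\beta k}$ in modulus. Thus, for real $|\xi|\le\theta$,

$$F(\xi)=\sum_kc_kT_k(\cosh\beta\,\sin\xi),\qquad|c_k|\le2Be^{-\beta k}. \tag{A-2}$$

The principal value of $\ln(1+e^w)$ is analytic, with modulus at most $C+(\operatorname{Re}w)_+$, wherever

$$\operatorname{Re}w\le-1\quad\text{or}\quad|\operatorname{Im}w|\le(1-\beta/2)\pi. \tag{A-3}$$

**Tail cells.** Choose a large $a_1$ and put $a_{i+1}=a_i+\kappa/a_i$, so that $a_i^2\asymp i$. For the cell $[a_i,a_{i+1})$, write $a=a_i$ and substitute

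$$t=a+\lambda(\theta+\xi),\qquad\lambda=\frac{2\pi(1-\beta)}{\beta a}.$$

The cell corresponds to $-\theta\le\xi<\theta$. In the rectangle (A-1), $\operatorname{Re}t=a+O(1/a)$ and $|\operatorname{Im}t|<2\pi(1-\beta)/a$. We check (A-3) for every real $u$, and may suppose $\operatorname{Re}w>-1$.

In C-1 this forces $|u|\le a+O(1)$. Hence $|\operatorname{Im}w|=|u\operatorname{Im}t|/2\le(1-\beta+o(1))\pi$ as $a\to\infty$.

In C-2, $\operatorname{Im}w$ is small if $u\le0$. If $u>0$, put $D=(e^u-1)e^{-\operatorname{Re}t}/2$. Then $D\cos(\operatorname{Im}t)<\gamma+1+u/2$, which forces $u\le a+O(\ln a)$. Consequently

$$|\operatorname{Im}w|=D|\sin\operatorname{Im}t|\le(\gamma+1+u/2)|\tan\operatorname{Im}t|\le(1-\beta+o(1))\pi.$$

So (A-3) holds if $a_1$ is large. In both problems $\operatorname{Re}w\le Ca^2$. In C-1 we also use the mirror images of these cells.

**Other cells.** In C-1 the interval $|t|<a_1$ remains. In a bounded complex neighbourhood of it, $\operatorname{Re}w>-1$ forces $|u|\le C$, and then $|\operatorname{Im}w|\le C|\operatorname{Im}t|$. Finitely many short cells therefore suffice.

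In C-2 the set $v=z^2>e^{-a_1}$ remains. For $\operatorname{Re}v>e^{-a_1}/2$, the condition $\operatorname{Re}w>-1$ forces $e^u\le C$, and then $|\operatorname{Im}w|\le C|\operatorname{Im}v|$. Also $\operatorname{Re}w\le C(1+\operatorname{Re}v)$. Cells of a fixed small length in $v$ suffice.

Number the cells by interleaving these families in their natural orders. Then (A-2) gives (2.3). The first part of (2.4) follows from the tails of $t$ and $z^2$.

For the second part, the other cells contribute $O(L^2)$ in C-1 and $O(L^3)$ in C-2, which is $o(R_n)$. Tail cells beyond $3X$ contribute nothing. By (2.1), the remaining tail cells contribute at most

$$\nu\sum_{a_i\le3X}(L-V(a_i)+o(L))_+^2=\frac\nu\kappa\int_0^Xt(L-V(t))^2dt+o(R_n).$$

Now use (2.2). ∎

### References for Chapter II

9. C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.* 63, 2015.
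10. P. E. Jacob and A. H. Thiery, "On nonnegative unbiased estimators," *Ann. Statist.* 43, 2015.
11. D. Kosloff and H. Tal-Ezer, "A modified Chebyshev pseudospectral method with an O(N⁻¹) time step restriction," *J. Comput. Phys.* 104, 1993.
12. L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM, 2013.

# CHAPTER III. THE STORAGE THAT EVERY SCHEME NEEDS

We first show that suitable continuations make a learner reveal the values of $\Lambda$. We then measure the information in those values.

## III.1. Reading the Likelihood from Later Observations

**Lemma 3.** For real $u$ and $\tau$ there are continuations $\mathbf y_a$, $a=1,2,\dots$, such that for every $\mathbf z$

$$\lim_{a\to\infty}\mu\big((u-1,u+1)\mid\mathbf z,\mathbf y_a\big)=\frac1{1+e^{\tau-\Lambda(u)}}.$$

*Proof.* Let $z(v)=v$ in C-1 and $z(v)=e^{-v/2}$ in C-2. The contribution $g_v(\cdot)$ of this observation to $\Lambda$ has its unique maximum at $v$ and vanishes at infinity. For large $a$, put

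$$b=\lceil a(\ln a)^{-1/2}\rceil,\qquad B=(\ln a)^{1/8},$$

and define $v_a>0$ by $V(v_a)=(\ln a)^{2/3}$. Consider the posterior given only $a$ copies of $z(u)$ and $b$ copies of $z(v)$, where $u\le v\le v_a$.

On $[-B,B]$ we have $g_v=O((\ln a)^{1/8+1/3})$ uniformly in $v$, so $bg_v=o(a)$. This posterior, conditioned on $[-B,B]$, therefore converges to the point mass at $u$, uniformly in $v$.

The odds of the complement of $[-B,B]$ are continuous in $v$. At $v=u$ they tend to zero. At $v=v_a$ they tend to infinity. Indeed, $[v_a,v_a+1]$ has prior mass at least $e^{-O(a)}$, and $g_{v_a}\ge V(v_a)-C$ there. Its unnormalized posterior mass is thus at least $\exp\{a(\ln a)^{1/6}-O(a)\}$, while that of $[-B,B]$ is at most $e^{O(a)}$.

Choose $v$ so that the odds equal $e^\tau$. Including the past multiplies the density by the bounded continuous function $e^\Lambda$. This equals $e^{\Lambda(u)}$ at $u$ and tends to one at infinity, which gives the limit. ∎

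## III.2. The Spread of the Likelihood

The main estimate is proved in Appendix B.

**Lemma 4.** Fix a small $\eta>0$. For large $n$ there are $M=O(X^2L)$ points $u_j$, with $|u_j|\le X$ and with $u_j>0$ in C-2, that have the following property. If $\Sigma$ is the covariance matrix of $G(t)=(g(t,u_j))_{j\le M}$, conditional on $|t|\le2X$, then

$$\tfrac12\ln\det(n\Sigma)\ge(1-C\eta)R_n,$$

where $C$ is absolute.

We deduce that $\boldsymbol\Lambda=(\Lambda(u_j))_{j\le M}$ cannot concentrate in a small cube. The method is Esseen's [13].

Let $r=\lceil L^5\rceil$, and let $\psi$ be the characteristic function of $G(t)$. For $|t|\le2X$, the coordinates of $G$ lie in $[0,CL]$. Hence $|v\cdot(G(t)-G(t'))|\le1$ whenever $\|v\|_\infty\le1/r$ and $|t|,|t'|\le2X$. Take $t,t'$ independent and use $1-\cos y\ge y^2/3$ for $|y|\le1$. For large $n$ this gives

$$1-|\psi(v)|^2\ge\tfrac12v^T\Sigma v,\qquad|\psi(v)|^n\le e^{-nv^T\Sigma v/4}.$$

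The triangular density on $[-1/r,1/r]$ is at most $r$. Its characteristic function is nonnegative, and is at least $0.9$ on $[-r,r]$. Using the product of $M$ such densities, we obtain, for every $\boldsymbol\lambda\in\mathbb R^M$,

$$\begin{aligned}\Pr(\|\boldsymbol\Lambda-\boldsymbol\lambda\|_\infty\le r)&\le(r/0.9)^M\int_{\|v\|_\infty\le1/r}|\psi(v)|^n\,dv\\&\le(4r)^M\det(n\Sigma)^{-1/2}\le e^{-(1-C\eta-o(1))R_n}.\end{aligned}\tag{3.1}$$

## III.3. The Lower Bounds

We prove Theorem 1(b) by recovering binary digits one at a time, as in communication lower bounds for comparing integers [14].

Let $U$ be uniform on $\{0,\dots,r-1\}$ and independent of $(\mathbf z,S)$. Put $d=\lceil2\log_2n\rceil+1$ and

$$W_j=\min\{\lfloor(\Lambda(u_j)+U)/r\rfloor,\ 2^d-1\}.$$

Since $E\Lambda(u_j)\le CnL$, the probability that some $W_j$ equals $2^d-1$ tends to zero. Every other value of $W=(W_j)$ has conditional probability, given $U$, bounded by (3.1). Therefore

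$$H(W\mid U)\ge(1-C\eta-o(1))R_n. \tag{3.2}$$

Given $U$ and the more significant digits of $W_j$, the next binary digit is the indicator of $\Lambda(u_j)\ge\tau$, for a known $\tau\in r\mathbb Z-U$. Take the continuation of Lemma 3 for $(u_j,\tau)$ and draw a parameter from $\hat\mu(\cdot\mid S,\mathbf y_a)$. Guess that the digit is one if the draw lies in $(u_j-1,u_j+1)$.

Fix $n$ and let $a\to\infty$. Given $\mathbf z$ and $U$, the upper limit of the probability of a wrong guess is at most

$$\delta+e^{-\operatorname{dist}(\Lambda(u_j)+U,\ r\mathbb Z)}. \tag{3.3}$$

The average of (3.3) over $U$ is at most $\delta+4/r$. Dominated convergence, Fano's inequality and the chain rule give

$$H(W\mid S,U)\le Md\,h(\delta+4/r).$$

Here $Md=O(R_n)$. Since $W$ is a function of $\mathbf z$ and $U$, (3.2) implies

$$I(S;\mathbf z)\ge I(S;W\mid U)\ge(1-C\eta-o(1))R_n-O(R_n)\,h(\delta+4/r).$$

If $\delta=\delta_n\to0$, let $n\to\infty$ and then $\eta\to0$. This proves the first assertion.

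For a fixed $\delta<1/2$, use $K$ copies of $S$, independent given $\mathbf z$, and take the majority of their guesses. The distance in (3.3) exceeds $\sqrt r$ except with probability $O(r^{-1/2})$. A sufficiently large constant $K$ therefore makes the guessing error as small as we wish. The copies then carry at least $R_n/2$ nats about $\mathbf z$. They carry at most $K\,I(S;\mathbf z)$, which proves the second assertion.

A binary string of expected length $l$ has entropy at most $l\ln2+\ln(e(1+l))$. The lower bound in Theorem 2 follows. ∎

It is enough that (1.1) hold for almost all $(\mathbf z,\mathbf y)$, for each length of $\mathbf y$. By Fubini's theorem, each continuation used above can be moved slightly to one for which (1.1) holds for almost all $\mathbf z$. The Bayesian posterior is continuous in $\mathbf y$, so the argument is unchanged.

## III.4. Two Unknown Means

We prove Theorem 3. Fix a rational $m$, which almost surely differs from every $z_i$, and let $N$ be the number of $z_i$ exceeding $m$. Fix $K>0$ and put $v=K\sqrt a$. Continue with $a$ copies of each of $m+v$ and $m-v$.

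Put $A=(m+v,m-v)$ and $A'=(m-v,m+v)$. Uniformly in $x$, the likelihood of the continuation is proportional to

$$\big(e^{-|x-A|^2/2}+e^{-|x-A'|^2/2}+O(e^{-v^2})\big)^a. \tag{3.4}$$

Let $F$ be the posterior density given the past. At $A$ and $A'$ it is at least $e^{-Cv^2}$. In the discs of radius $v$ about these points, $|\nabla\ln F|\le Cv$. Outside the discs, (3.4) is at most $(Ce^{-v^2/2})^a$, so that region has negligible posterior mass as $a\to\infty$.

In the first disc write $x=A+\xi/\sqrt a$. Then (3.4) is $(1+o(1))e^{-|\xi|^2/2}$ uniformly. The ratio $F(x)/F(A)$ is at most $e^{CK|\xi|}$ and converges to

$$\exp\{-K(N+1/P)\xi_1+K(n-N+1/P)\xi_2\}.$$

The second disc is treated in the same way, with the coordinates exchanged. Under the posterior, therefore,

$$\sqrt a\,(\max(x_1,x_2)-m-v)$$

converges in law to a normal variable with mean $-K(N+1/P)$ and variance one.

By exactness, one draw from $\hat\mu$ recovers $N$ with arbitrarily small error probability when $K$, and then $a$, are large. Fano's inequality gives $H(N\mid S)=0$. This holds for every rational $m$, and these counts determine the unordered sample. ∎

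## Appendix B - Proof of Lemma 4

Constants may depend on $\eta$, except in the final bound. All estimates are uniform over the blocks and frequencies introduced below.

**The points.** Put $\ell=L^{1/4}/X$. Place centres $c$ at spacing $(1+\eta)\ell$ throughout $[\eta X,(1-\eta)X]$. Write $L_c=L-V(c)\asymp L$, and let $N=N_c$ be the odd integer nearest to $\ell cL_c/4\pi^2$. The block with centre $c$ consists of the points

$$c+\ell j/N,\qquad|j|<N/2.$$

In C-1 add the mirror blocks, which are treated by the symmetry $g(-t,-u)=g(t,u)$. The total number of points is $M\asymp X^2L$.

To each block attach the $N$ functions

$$\chi(u)=\exp\{i\omega(u-c)-X^2(u-c)^2/2\},\qquad\omega=2\pi k/\ell.$$

Here $k$ runs over $|k|<N/2$, except that every $k$ with $|k|<\eta N$ is replaced by $k+N$. This leaves the values on the block unchanged and ensures that $|\omega|\asymp XL$.

We shall construct, for each $\chi$, a row vector $e=(e_j)$ satisfying

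$$e_j=\chi(u_j)+O(e^{-c_1L}), \tag{B-1}$$

$$\Big|\sum_je_jv_j\Big|\le D\,(v^*\Sigma v)^{1/2}\quad(v\in\mathbb C^M),\qquad\ln D=\frac{2\pi|\omega|}{c}+\frac{V(c)}2+o(L). \tag{B-2}$$

By complex conjugation we may assume $\omega>0$.

**The contour.** The function $\partial_tg=w_t/(1+e^{-w})$ is meromorphic in $t$. It has residue one wherever $w=i\pi l$ with $l$ odd. For $u=u_j$, its poles in the strip $|\operatorname{Im}t|\le10\pi/c$ have bounded $l$ and are given by

$$\zeta_l(u)=\begin{cases}u+(2\pi il-2\gamma)/u&\text{in C-1},\\u+\ln(1-e^{-u})-\ln(u+2\gamma-2\pi il)&\text{in C-2}.\end{cases}$$

For real $u$ with $|u|\asymp X$, both formulas give

$$\operatorname{Re}\zeta_l(u)=u+O(\ln X),\qquad\operatorname{Im}\zeta_l(u)=2\pi l/u+O(X^{-2}). \tag{B-3}$$

Put $\zeta=\zeta_1$ and $\rho=\sqrt X$. On the disc $|u-c|<4\rho$ we have $\zeta'=1+O(1/X)$. Hence $\zeta$ is injective there and has an analytic inverse $\xi$ on $|t-\zeta(c)|<2\rho$, with $\xi'=1+O(1/X)$.

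Consider the rectangle

$$t_-\le\operatorname{Re}t\le t_+,\qquad0\le\operatorname{Im}t\le4\pi/c,$$

where $t_-$ and $t_+$ lie on opposite sides of $\operatorname{Re}\zeta(c)$, at distances in $[\rho,\rho+1]$. There are $O(M)$ poles in the strip, so we can choose $t_\pm$ at distance at least $c_1/M$ from all their real parts.

By (B-3), a pole with real part in $[t_--1,t_++1]$ has height $(1+o(1))2\pi l/c$. Thus only poles with $l=1$ are enclosed, and the boundary stays at distance at least $c_1/M$ from every pole.

In the two problems, $w-i\pi l$ equals respectively

$$u(t-\zeta_l)/2\qquad\text{and}\qquad(u+2\gamma-2\pi il)(1-e^{\zeta_l-t})/2.$$

Also $|w_t|\le C(X+(-\operatorname{Re}w)_+)$ in the rectangle. In C-2 this follows because $w_t=\gamma+u/2-w$ has argument $-\operatorname{Im}t$. Consequently $|\partial_tg(t,u_j)|\le X^C$ on the boundary, for all $j$.

**The test function.** Let $\Psi=\chi\circ\xi$. Compare a point $t$ of the rectangle with the point $\zeta(u)$, $u$ real, that has the same real part. By (B-3),

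$$\operatorname{Im}\xi(t)=\operatorname{Im}t-2\pi/c+o(1/X).$$

In particular $X^2(\operatorname{Im}\xi)^2=O(1)$. We obtain three bounds.

- On the top side, $|\Psi|\le Ce^{-c_1L}$.
- On the vertical sides, $|\operatorname{Re}\xi-c|\ge\rho/2$, so $|\Psi|\le\exp\{O(L)-X^3/8\}$. This is negligible because $L=O(X^2)$.
- On the bottom side, $|\Psi'|\le\exp\{2\pi\omega/c+o(L)\}$.

If $\zeta(u_j)$ is enclosed, the residue of $\Psi\,\partial_tg(\cdot,u_j)$ there is exactly $\chi(u_j)$. Otherwise $|u_j-c|\ge\rho/2$, and $|\chi(u_j)|\le e^{-X^3/8}$. The residue theorem therefore gives

$$\frac1{2\pi i}\int_{t_-}^{t_+}\partial_tg(t,u_j)\Psi(t)\,dt=\chi(u_j)+O(e^{-c_1L}).$$

Let $\bar g_j$ be the mean of $g(t,u_j)$ conditional on $|t|\le2X$, and define

$$e_j=-\frac1{2\pi i}\int_{t_-}^{t_+}(g(t,u_j)-\bar g_j)\Psi'(t)\,dt.$$

Integration by parts proves (B-1), since the boundary terms are negligible. On $[t_-,t_+]$, the conditional density of $t$ is at least $e^{-V(c)-o(L)}$ by (2.1). The Cauchy–Schwarz inequality proves (B-2).

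**The determinant.** Let $E$ be the $M\times M$ matrix formed by all these rows. Let $F$ be the block diagonal matrix of the values of each $\chi$ on its own block.

Each block of $F$ is a discrete Fourier matrix times a diagonal matrix with entries at least $e^{-X^2\ell^2/8}=e^{-\sqrt L/8}$. All singular values of $F$ are therefore at least $e^{-\sqrt L/8}$.

Points of other blocks are at distance at least $(1/2+\eta)\ell$ from $c$. By (B-1),

$$\|E-F\|\le M\big(e^{-\sqrt L/8-\eta\sqrt L/2}+Ce^{-c_1L}\big)\le\tfrac12e^{-\sqrt L/8}.$$

Thus $E$ is invertible and $\ln|\det E|\ge-O(M\sqrt L)=-o(R_n)$.

By (B-2), $\Sigma$ is also invertible, and each row of $E\Sigma^{-1/2}$ has norm at most its value of $D$. Hadamard's inequality gives

$$\tfrac12\ln\det(n\Sigma)\ge\sum_{\text{rows}}(L/2-\ln D)-o(R_n)=\sum_{\text{rows}}L_c\Big(\frac12-\frac{|k|}{N_c}\Big)-o(R_n).$$

Before the replacement of low frequencies, the average of $|k|/N$ over a block is $1/4+o(1)$. The replacement raises it by at most $2\eta+o(1)$. Summing over the blocks, we find

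$$\tfrac12\ln\det(n\Sigma)\ge\frac{1-8\eta}{1+\eta}\cdot\frac\nu{16\pi^2}\int_{\eta X}^{(1-\eta)X}c\,(L-V(c))^2\,dc-o(R_n).$$

By (2.2), this is at least $(1-C\eta)R_n$ for large $n$, with $C$ absolute. ∎

### References for Chapter III

13. C. G. Esseen, "On the Kolmogorov–Rogozin inequality for the concentration function," *Z. Wahrsch. Verw. Gebiete* 5, 1966.
14. P. B. Miltersen, N. Nisan, S. Safra and A. Wigderson, "On data structures and asymmetric communication complexity," *J. Comput. System Sci.* 57, 1998.

# CHAPTER IV. CONCLUDING REMARKS AND SUGGESTIONS FOR FUTURE WORK

Randomization does allow exact Bayesian learning on the average, with little storage, in both of Agrawala's examples. The leading cost comes from observations that are individually rare: those in the tails for an unknown mean, and those near zero for an unknown variance. This is why the constants do not involve the true parameter or the class probabilities.

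The lower bounds use continuations that are very improbable under the model. They apply to the identity proposed in [1], even when it is required only almost surely. They do not apply to schemes that need only be approximately correct with high probability.

## IV.1. Suggestions for Further Work

1. **The constant for recursive schemes.** Theorem 2 determines only the order of storage. The scheme carries extra digits to control accumulated rounding error. We do not know whether a recursive scheme can attain the constant of Theorem 1.

2. **A fixed error.** For $0<\delta<1/2$ the order is unchanged, but the dependence of the best constant on $\delta$ remains open.

3. **Other class densities.** Formula (2.2) involves only the density of the observations and the location of the nearest complex zeros of the mixture density. It would be useful to know for which one-parameter families a formula of this kind holds.
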